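# Compressed Sensing Using Girth-Six Matrices of Optimal Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many measurements a matrix of girth six needs for sparse recovery in the Euclidean norm. Lotfi and Vidyasagar showed that with a binary matrix of girth six and column weight $d$, basis pursuit robustly recovers $k$-sparse vectors for $k<d$. This leads to about $k\sqrt n$ measurements. We show that if each row of *any* such matrix is split at random into two rows, the order of recovery rises to $cd^2$, provided $d\ge K\ln^2 n$. The new matrix is binary, has the same number of ones and no smaller girth, and achieves robust $\ell_2/\ell_1$ recovery. Applied to array codes, this gives $O(\sqrt{kn})$ measurements. Next we prove a matching lower bound: $\ell_2/\ell_1$ recovery with a matrix of girth at least $4t+2$ requires $\Omega(k^{1/(t+1)}n^{t/(t+1)})$ measurements, for arbitrary real entries, arbitrary degrees and any decoder. For general girth $g$, splitting gives order $d^{g/2-1}$ up to logarithmic factors, and this exponent is sharp for $g=6,8,12,16$.

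## 1. Introduction

In compressed sensing, a nearly $k$-sparse vector $x\in\mathbb R^n$ is to be estimated from $y=Ax+\eta$, where $A$ has $m\ll n$ rows and $\|\eta\|_2\le\epsilon$. The standard decoder is *basis pursuit*,
$$\hat x:=\arg\min_z\|z\|_1\quad\text{s.t.}\quad\|y-Az\|_2\le\epsilon. \tag{1}$$
A Gaussian matrix with $O(k\ln(en/k))$ rows controls the error in both the $\ell_1$-norm and the $\ell_2$-norm. Sparse binary matrices are much cheaper to store and apply, but their guarantees are usually stated only in the $\ell_1$-norm.

Lotfi and Vidyasagar [1] analyze binary matrices through the girth of the associated bipartite graph. They give a sufficient condition for robust recovery, and a lower bound on the number of rows of a binary matrix that meets this condition. Girth six minimizes that bound, at about $k\sqrt n$ rows, and array codes nearly attain it.

Their lower bound applies to the sufficient condition, and they ask for a condition that is necessary for recovery itself. Two questions therefore remain. Can a matrix of the same girth, degree and size recover many more components? What does the girth alone rule out? We answer both for the $\ell_2/\ell_1$ guarantee. At girth six, the correct number of measurements is $\Theta(\sqrt{kn})$.

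The paper is arranged as follows. Section 2 collects definitions and earlier work. The new results start in Section 3, where we introduce random splitting and show that it at least squares the order of recovery, up to constant or logarithmic factors. Section 4 proves the lower bound for real matrices, together with a necessary condition on the column weight. Section 5 combines these results for girth six, and also shows that split DeVore matrices are order-optimal. Section 6 treats higher girth, and Section 7 discusses what remains open.

## 2. Background

### 2.1 Recovery Guarantees

Let $\sigma_k(x)$ be the $\ell_1$-distance from $x$ to the set of $k$-sparse vectors, and let $\mathcal N(A)$ be the null space of $A$. Throughout, $1\le k\le n$ and $n\ge2$.

**Definition 1.** A matrix $A$ and a decoder $\Delta$ achieve **$\ell_2/\ell_1$ recovery of order $k$** with constant $C\ge1$ if
$$\|\Delta(Ax)-x\|_2\le C\sigma_k(x)/\sqrt k\qquad\forall x\in\mathbb R^n.$$

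Taking $x=0$ gives $\Delta(0)=0$. Hence a necessary condition is
$$\|v\|_2\le C\|v\|_1/\sqrt k\qquad\forall v\in\mathcal N(A). \tag{2}$$
This is the width property of Kashin and Temlyakov [2]. We use the following form of its robust version, which is due to Cahill and Mixon [3].

**Definition 2.** A matrix $A$ has the **robust width property (RWP)** of order $k$ with constant $\beta$ if
$$\|h\|_2\le\frac{\|h\|_1}{4\sqrt k}+\beta\|Ah\|_2\qquad\forall h\in\mathbb R^n. \tag{3}$$

Its consequences are standard.

**Lemma 1.** *If (3) holds, then the estimate (1) satisfies*
$$\|\hat x-x\|_2\le\frac{\sigma_k(x)}{\sqrt k}+4\beta\epsilon,\qquad\|\hat x-x\|_1\le4\sigma_k(x)+8\beta\sqrt k\,\epsilon.$$

*Proof.* Let $h=\hat x-x$, and let $S$ index the $k$ components of $x$ that are largest in magnitude. From $\|\hat x\|_1\le\|x\|_1$ we get $\|h_{S^c}\|_1\le\|h_S\|_1+2\sigma_k(x)$. Thus $\|h\|_1\le2\sqrt k\|h\|_2+2\sigma_k(x)$. Substituting this and $\|Ah\|_2\le2\epsilon$ into (3) gives the first bound, and the second follows from it. ∎

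For $|S|\le k$, (3) also gives $\|h_S\|_1\le\frac13\|h_{S^c}\|_1+\frac43\beta\sqrt k\|Ah\|_2$. So the RWP implies the robust null space property (RNSP) used in [1].

### 2.2 Known Bounds in Terms of the Girth

The graph of a real matrix joins row $r$ to column $j$, written $r\sim j$, when the $(r,j)$ entry is nonzero. The **girth** of the matrix is the length of a shortest cycle in this graph. The matrix is **left-regular of degree $d$** if every column has $d$ nonzero entries. We write $N(r)$ for the set of columns adjacent to row $r$.

The following result builds on work of Liu and Xia [4] and Hoory [5].

**Theorem 1.** (See [1, Theorems 9–11].) *Let $B\in\{0,1\}^{m\times n}$ be left-regular of degree $d$.*

1. *If distinct columns have inner product at most $\lambda$, then $B$ has the RNSP of every order $k<d/\lambda$.*
2. *If the girth is $4t+2$ or $4t+4$, then $B$ has the RNSP of every order $k<\sum_{i=0}^t(d-1)^i$.*
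3. *If the girth is $4t+2$, $m\le n$ and all degrees are at least two, then $m\ge\bar k^{2/(t+1)}n^{t/(t+1)}$, where $\bar k=(d-1)^t$.*

### 2.3 Sparse Matrices and Euclidean Error: A Review

Lossless expanders achieve $\ell_1/\ell_1$ recovery with the optimal number of rows and logarithmic column weight [6]. The usual route to $\ell_2/\ell_1$ recovery is the restricted isometry property (RIP), which requires column weight $\Omega(\min\{k,n/m\})$ [7]. With the optimal number of rows and $k\le n/\operatorname{polylog}n$, the RIP requires column weight $\Omega(k\ln(n/k))$ [8]. For matrices with independent Bernoulli entries, the Euclidean guarantee of [9] also needs column weight of order $k\ln(en/k)$. The guarantee for sparser Bernoulli matrices in [10] is in the $\ell_1$-norm.

Placing random values on a fixed pattern is an established idea. Guruswami, Lee and Wigderson [11] use random local constraints on an expander to build Euclidean sections. Kane and Nelson [12] put random signs on a pattern obtained from a code to build sparse Johnson–Lindenstrauss maps. Our random model is essentially that of [12]. However, we work at sparsity levels where the matrix need not be a near-isometry, so only a one-sided estimate is possible. That estimate follows the outline of Mendelson's small-ball method [13], combined with Maurey's empirical method.

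The closest predecessor of our lower bound is due to Guruswami, Manohar and Mosheiff [14]. They find a compressible null vector of a *random biregular sign matrix* by projecting a vector supported on a tree onto the null space. Their argument needs a bound on the smallest singular value. No such bound is available for arbitrary real entries, and we replace it by a rescaling and a trace estimate.

### 2.4 Facts about Random Signs

Let $\xi$ be a vector of independent uniform signs. If $Z=\sum_i\xi_iw_i$ and $V=\sum_iw_i^2>0$, then for all $a\ge0$,
$$\mathbb E|Z|\ge\tfrac12\sqrt V,\qquad\mathbb E(|Z|-a)_+^2\le4Ve^{-a^2/(2V)}. \tag{4}$$
The first bound follows from Hölder's inequality and $\mathbb EZ^4\le3V^2$. The second follows by integrating Hoeffding's inequality.

If $f$ is convex and $\kappa$-Lipschitz for the Euclidean norm, then
$$\mathbb Ee^{\nu f(\xi)}\le\exp\left(\nu\,\mathbb Ef(\xi)+2\nu^2\kappa^2\right)\qquad\forall\nu\ge0. \tag{5}$$
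This is the convex concentration inequality of Talagrand and Ledoux; see [15, Theorem 6.10 and its proof].

## 3. Robust Width Property of Split Binary Matrices

Throughout this section, $B\in\{0,1\}^{m\times n}$ is a fixed left-regular matrix of degree $d\ge2$, and adjacency refers to $B$.

**Definition 3.** Let $G$ be obtained by replacing each one of $B$ by an independent uniform sign $\xi_{rj}$. The **random splitting** of $B$ is
$$A=\frac12\begin{bmatrix}B+G\\B-G\end{bmatrix}\in\{0,1\}^{2m\times n}.$$

Thus each row is replaced by two rows, and each of its ones is sent to one of the two at random. The matrix $A$ is again left-regular of degree $d$. A cycle of $A$ maps to a closed walk of $B$ with distinct edges, so the girth does not decrease. Since $G$ is the difference of the two blocks of $A$,
$$\|Gh\|_2\le\sqrt2\,\|Ah\|_2. \tag{6}$$

We reach the main results through two lemmas. For $h\in\mathbb R^n$ and a vector of row weights $w\in\mathbb R_+^m$, define
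$$s_r(h)=\Big(\sum_{j\sim r}h_j^2\Big)^{1/2},\qquad Z_j(w)=\sum_{r\sim j}\xi_{rj}w_r,\qquad V_j(w)=\sum_{r\sim j}w_r^2.$$
The first lemma treats a single weight vector.

**Lemma 2.** *Fix $w\in[0,\theta]^m$, $u>0$, and numbers $a_j\ge0$ such that $\sum_j\mathbb E(|Z_j(w)|-a_j)_+^2\le R^2$. With probability at least $1-e^{-u}$, every $h$ with $\|h\|_2\le1$ satisfies*
$$\frac12\sum_rw_rs_r(h)\le\sum_rw_r|(Gh)_r|+2\sum_ja_j|h_j|+2R+6\theta\sqrt{du}. \tag{7}$$

*Proof.* Write $a(h)=\sum_ja_j|h_j|$, and let $\zeta_1,\dots,\zeta_m$ be new independent signs. With all suprema taken over $\|h\|_2\le1$, put
$$X=\sup_h\Big[\sum_rw_r\big(\mathbb E|(Gh)_r|-|(Gh)_r|\big)-2a(h)\Big],$$
$$Y=\sup_h\Big[\sum_r\zeta_rw_r|(Gh)_r|-a(h)\Big].$$

Let $\nu>0$, and let $G'$ be an independent copy of $G$. The rows of $G$ are independent. So Jensen's inequality, followed by random exchanges of rows between $G$ and $G'$, gives
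$$\mathbb Ee^{\nu X}\le\mathbb E\exp\Big(\nu\sup_h\Big[\sum_r\zeta_rw_r\big(|(G'h)_r|-|(Gh)_r|\big)-2a(h)\Big]\Big).$$
The last supremum is at most the sum of two variables, each distributed as $Y$. By the Cauchy–Schwarz inequality, $\mathbb Ee^{\nu X}\le\mathbb Ee^{2\nu Y}$.

Next we apply the contraction principle. For any bounded functions $p,q$ of $h$,
$$\sup(p+|q|)=\max_\pm\,\sup(p\pm q),\qquad\sup(p-|q|)\le\min_\pm\,\sup(p\pm q).$$
Conditioning on everything except $\zeta_r$, we see that replacing $|(Gh)_r|$ by $(Gh)_r$ in $Y$ does not decrease $\mathbb Ee^{2\nu Y}$. We do this for each row in turn. The products $\zeta_r\xi_{rj}$ are again independent uniform signs, so $\mathbb Ee^{2\nu Y}\le\mathbb Ee^{2\nu f(\xi)}$, where
$$f(\xi)=\sup_h\Big[\sum_jZ_j(w)h_j-a(h)\Big]=\Big(\sum_j(|Z_j(w)|-a_j)_+^2\Big)^{1/2}.$$

We have $\mathbb Ef\le R$. Moreover, $f$ is a supremum of affine functions of $\xi$ whose gradients $(w_rh_j)_{r\sim j}$ have norm at most $\theta\sqrt d$. Therefore (5) gives
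$$\mathbb Ee^{\nu X}\le\exp(2\nu R+8\nu^2\theta^2d).$$
Markov's inequality with the best $\nu$ yields $\Pr\{X>2R+z\}\le\exp(-z^2/(32\theta^2d))$. To finish, take $z=6\theta\sqrt{du}$ and use $\mathbb E|(Gh)_r|\ge s_r(h)/2$ from (4). ∎

The weights that we need depend on $h$. The next lemma obtains them by averaging over a finite family of weights. The family is arranged so that its more numerous members have smaller entries, which makes a union bound possible.

Fix sets $U_1,\dots,U_m\subseteq[n]$. For a probability vector $\pi$ on $[n]$, let $w^\pi_r=\sqrt{\pi(U_r)}$. Call $w$ **admissible** if $0\le w\le w^\pi$ componentwise for some $\pi$.

**Lemma 3.** *Let $\psi:\mathbb R_+\to\mathbb R_+$ be concave and nondecreasing, and suppose that*
$$\sum_j\mathbb E\big(|Z_j(w)|-\psi(V_j(w))\big)_+^2\le R^2\quad\text{for all admissible }w. \tag{8}$$
*Let $L\ge1$ be an integer. With probability at least $1-2n^{-\sqrt d}$, the following holds for every unit vector $h$ and every $W=w^\pi$:*
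$$\sum_rW_rs_r(h)\le d^{1-L/4}\|h\|_1+4L\Big[\|W\|_2\|Gh\|_2+2\sum_j\psi(V_j(W))|h_j|+2R+12d^{3/4}\sqrt{\ln n}\Big]. \tag{9}$$

*Proof.* Let $Q=\lceil\sqrt d\,\rceil$. For $1\le i\le L$ and a sequence $F$ of $Q^i$ columns, let $\pi_F$ be the empirical distribution of $F$, and put
$$w^F_r=\min\{\pi_F(U_r),\,Q^{1-i}\}^{1/2}.$$
This vector is admissible. Apply Lemma 2 to it with $a_j=\psi(V_j(w^F))$, $\theta^2=Q^{1-i}$ and $u=2Q^i\ln n$. Then
$$6\theta\sqrt{du}=6\sqrt{2Qd\ln n}\le12d^{3/4}\sqrt{\ln n}.$$
There are $n^{Q^i}$ sequences of length $Q^i$. So (7) holds for all $i$ and $F$ simultaneously, except with probability at most $\sum_in^{-Q^i}\le2n^{-Q}$. Fix an outcome for which it does.

Now let $\pi$, $h$ and $i$ be given, and draw the entries of $F$ independently from $\pi$. Since $\mathbb E_F(w^F_r)^2\le W_r^2$, Jensen's inequality gives
$$\mathbb E_Fw_r^F\le W_r,\qquad\mathbb E_F\,\psi(V_j(w^F))\le\psi(V_j(W)).$$
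Averaging (7) over $F$ shows that $\frac12\sum_r(\mathbb E_Fw_r^F)s_r(h)$ is at most the bracket in (9).

Consider a row for which $p=\pi(U_r)$ lies in $[Q^{-i},Q^{1-i}]$, and put $z=\pi_F(U_r)/p$. Then $\mathbb E_Fz=1$ and $\mathbb E_Fz^2\le1+1/(Q^ip)\le2$. Also
$$w_r^F\ge\sqrt p\,\min\{z,1\}^{1/2}\ge\sqrt p\,(z-z^2/4).$$
Hence $\mathbb E_Fw_r^F\ge W_r/2$. For each $i$, these rows therefore contribute at most four times the bracket to the left side of (9).

The remaining rows have $W_r<Q^{-L/2}\le d^{-L/4}$. Since $\sum_rs_r(h)\le d\|h\|_1$, they contribute at most $d^{1-L/4}\|h\|_1$. ∎

We now come to the main result of this section.

**Theorem 2.** *There are absolute constants $K,c>0$ with the following property. Let $B$ be left-regular of degree $d\ge K\ln^2n$, and suppose that one of these conditions holds:*

1. *$B$ has girth at least six, and $k\le cd^2$.*
2. *Distinct columns of $B$ have inner product at most $\lambda$, where $\lambda\ge1$, and $k\ln(en/k)\le cd^2/\lambda$.*

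*Then, with probability at least $1-2n^{-\sqrt d}$, the random splitting of $B$ has the RWP of order $k$ with $\beta=46/\sqrt d$.*

*Proof.* Take $U_r=N(r)$. Suppose for the moment that (8) holds with a constant function $\psi\equiv a\ge1$ and $R=d/128$.

For a unit vector $h$, choose $\pi_j=h_j^2$. Then $W_r=s_r(h)$ and $\sum_rW_r^2=d$. With $L=4$, (9) reads
$$d\le(1+32a)\|h\|_1+16\sqrt d\,\|Gh\|_2+\frac d4+192d^{3/4}\sqrt{\ln n}.$$
The last term is at most $d/4$ if $K$ is large. Using (6), we obtain
$$1\le\frac{66a}{d}\|h\|_1+\frac{46}{\sqrt d}\|Ah\|_2.$$
This is the RWP whenever $k\le(d/(264a))^2$. It remains to verify (8) with a suitable $a$.

**Case 1.** Take $a=200$. An admissible $w$ satisfies $w_r\le1$ and $\|w\|_2^2\le d$. Let $P_j=\sum w_r^2w_{r'}^2$, summed over ordered pairs of distinct rows adjacent to $j$. Two rows share at most one column, so
$$\sum_jP_j\le\|w\|_2^4\le d^2.$$

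If $V_j\le a^2$, then $(|Z_j|-a)_+\le|Z_j^2-V_j|/(2a)$, and $\mathbb E(Z_j^2-V_j)^2=2P_j$. If $V_j>a^2$, then $P_j\ge V_j^2-V_j\ge a^2V_j/2$, and $\mathbb E(|Z_j|-a)_+^2\le V_j$. In both situations,
$$\mathbb E(|Z_j|-a)_+^2\le2P_j/a^2.$$
The left side of (8) is therefore at most $2d^2/a^2\le(d/128)^2$.

**Case 2.** Take $a^2=4\lambda\ln(en/k)$. If $w\le w^\pi$, then
$$V_j\le\sum_i\pi_i\langle Be_i,Be_j\rangle\le\lambda+d\pi_j.$$
By (4), a column with $V_j\le2\lambda$ contributes at most $3\lambda k/n$ to (8). Any other column contributes at most $V_j\le2d\pi_j$. The total is at most $3\lambda k+2d$, which is below $(d/128)^2$ for small $c$ and large $K$.

In both cases the condition $k\le(d/(264a))^2$ holds when $c$ is small. ∎

**Remarks.**

- Nothing is assumed about the expansion, the row degrees or the singular values of $B$.
- The constant $\beta$ has the best possible order, since $h=e_j$ in (3) gives $\beta\ge3/(4\sqrt d)$. Once the columns are normalized, noise is amplified by an absolute constant, as it is for Gaussian matrices.

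For higher girth, we apply Lemma 3 to balls of increasing radius.

**Theorem 3.** *Let $g\ge8$ be even and let $t=\lfloor g/4\rfloor$. There are constants $K_g,c_g>0$ with the following property. Suppose $B$ has girth at least $g$ and is left-regular of degree $d\ge K_g\ln^2n$. Then, with probability at least $1-2tn^{-\sqrt d}$, its random splitting has the RWP of every order*
$$k\le c_g\,\frac{d^{\,g/2-1}}{(\ln n)^t},$$
*with $\beta=91t\sqrt m/d$.*

*Proof.* Take $\psi(V)=\sqrt{2V\ln n}$ and $L=4t$. Admissible vectors have $V_j\le d$, so (4) shows that (8) holds with $R=2\sqrt d$. We apply Lemma 3 once for each $\ell=0,\dots,t-1$, taking $U_r$ to be the set of columns within distance $2\ell+1$ of $r$. Assume that all $t$ conclusions hold.

Let $h$ be a unit vector and let $\pi_j=h_j^2$. For $0\le\ell\le t$, let $b_\ell(j)^2$ be the sum of $\pi_i$ over all non-backtracking walks from $j$ of even length at most $2\ell$, where $i$ is the endpoint of the walk. The walk of length zero is included. For $r\sim j$, define $b_\ell(j,r)^2$ in the same way, omitting the walks whose first step goes to $r$. Put
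$$T_\ell=\sum_jb_\ell(j)|h_j|,$$
and note that $T_\ell\ge T_0=1$.

Fix $\ell<t$. Distinct non-backtracking walks of length at most $2t-1$ from a given vertex have distinct endpoints, because $4t-2<g$. Hence
$$W_r^2=\sum_{j\sim r}b_\ell(j,r)^2. \tag{10}$$
Each walk from $j$ is omitted for at most one $r$, so $\sum_{r\sim j}b_\ell(j,r)^2\ge(d-1)b_\ell(j)^2$. Since $b_\ell(j,r)\le b_\ell(j)$, it follows that $\sum_{r\sim j}b_\ell(j,r)\ge(d-1)b_\ell(j)$. By (10) and the Cauchy–Schwarz inequality,
$$\sum_rW_rs_r(h)\ge\sum_r\sum_{j\sim r}b_\ell(j,r)|h_j|\ge(d-1)T_\ell.$$
Equation (10) also gives
$$V_j(W)=\sum_{r\sim j}b_\ell(j,r)^2+\sum_{r\sim j}\ \sum_{i\sim r,\,i\ne j}b_\ell(i,r)^2\le d\,b_\ell(j)^2+b_{\ell+1}(j)^2.$$

Substituting these two bounds and $\|W\|_2\le\sqrt m$ into (9) yields
$$(d-1)T_\ell\le d^{1-t}\|h\|_1+16t\Big[\sqrt m\|Gh\|_2+2\sqrt{2\ln n}\,(\sqrt d\,T_\ell+T_{\ell+1})+4\sqrt d+12d^{3/4}\sqrt{\ln n}\Big].$$
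Because $T_\ell\ge1$, for large $K_g$ we can absorb the term in $T_\ell$ and the last two terms into the left side, leaving at least $dT_\ell/2$ there. With $\delta=92t\sqrt{\ln n}/d\le1/2$, this gives
$$T_\ell\le\delta T_{\ell+1}+2d^{-t}\|h\|_1+\frac{32t\sqrt m}{d}\|Gh\|_2.$$
Iterating from $\ell=0$ and using (6), we get
$$1\le\delta^tT_t+4d^{-t}\|h\|_1+\frac{91t\sqrt m}{d}\|Ah\|_2.$$

If $g=4t+2$, two columns are joined by at most one non-backtracking walk of length at most $2t$, so $T_t\le\|h\|_1$. If $g=4t$, distinct columns are joined by at most one such walk for each choice of the first step, and only the walk of length zero is closed. So $T_t\le\sqrt d\,\|h\|_1$. In either case the resulting coefficient of $\|h\|_1$ is $O_g\big((\ln n)^{t/2}d^{-(g-2)/4}\big)$, which proves the theorem. ∎

## 4. Lower Bounds for Matrices with Real Entries

Section 3 shows that the order of recovery can far exceed the value in Theorem 1. One might hope to gain still more from unequal degrees, or from entries of very different magnitudes. The next theorem limits all such gains.

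**Theorem 4.** *For each integer $t\ge1$ there are constants $C_t,c_t>0$ such that the following holds for every $A\in\mathbb R^{m\times n}$ of girth at least $4t+2$.*

1. *If $n\ge8m$, there is a nonzero $v\in\mathcal N(A)$ with*
$$\|v\|_1\le C_t\Big(1+\sqrt{m^{t+1}/n^t}\Big)\|v\|_\infty. \tag{11}$$
2. *If $A$ and some decoder achieve $\ell_2/\ell_1$ recovery of order $k\ge(2CC_t)^2$ with constant $C$, then*
$$m\ge c_t\,(k/C^2)^{1/(t+1)}\,n^{t/(t+1)}. \tag{12}$$

**Remark.** The guarantees in [1] rest on an inequality $\|v\|_\infty\le\|v\|_1/\alpha$ for $v\in\mathcal N(A)$, which yields recovery for $k<\alpha/2$. For $\alpha\ge2C_t$ and $n\ge 8m$, Part 1 shows that such an inequality forces $m=\Omega(\alpha^{2/(t+1)}n^{t/(t+1)})$, however it is proved. Up to a constant, this extends Part 3 of Theorem 1 to all real matrices.

The proof uses two lemmas. The first is a form of Sinkhorn scaling in which half of the columns are left unscaled. A similar reweighting, for leverage scores, appears in [16].

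**Lemma 4.** *Let $A\in\mathbb R^{m\times n}$ and $\gamma=2m/n$. There are a set $J\subseteq[n]$ and numbers $u_j\in(0,1]$, $j\in J$, at least $n/2$ of which equal one, with the following property. Form the matrix with columns $u_jAe_j$, $j\in J$, delete its zero rows, and scale the other rows to unit Euclidean norm. Then every column of the resulting matrix $\tilde A$ has squared norm at most $\gamma$.*

*Proof.* Let $\Gamma(J)$ be the set of rows adjacent to $J$, and let $\varphi(J)=\gamma|J|-|\Gamma(J)|$. Choose an inclusion-minimal maximizer $J$ of $\varphi$. Then $\varphi(J)\ge\varphi([n])\ge m$. Also, there is $\delta>0$ such that $\varphi(J)-\varphi(J')\ge\delta$ for all $J'\subsetneq J$.

For $x\in[0,\infty)^J$, define
$$f(x)=\gamma\sum_{j\in J}x_j+\sum_{r\in\Gamma(J)}\ln\sum_{j\in J}A_{rj}^2e^{-x_j}.$$
Put $J_s=\{j\in J:x_j\le s\}$. Up to an additive constant depending only on $A$, the value $f(x)$ is at least
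$$\gamma\sum_{j\in J}x_j-\sum_{r\in\Gamma(J)}\ \min_{j\in J,\,j\sim r}x_j=\int_0^\infty\big(\varphi(J)-\varphi(J_s)\big)\,ds\ge\delta\max_jx_j.$$
Therefore $f$ attains its minimum at some $x$. Set $u_j=e^{-x_j/2}$.

At the minimum,
$$\frac{\partial f}{\partial x_j}=\gamma-\|\tilde Ae_j\|_2^2\ge0,$$
with equality whenever $u_j<1$. The squared column norms of $\tilde A$ sum to $|\Gamma(J)|$, so at most $|\Gamma(J)|/\gamma$ columns have $u_j<1$. The number of columns with $u_j=1$ is thus at least $\varphi(J)/\gamma\ge n/2$. ∎

**Lemma 5.** *Let $H$ be a nonnegative matrix of girth at least $4t+2$ with at most $m$ rows. Suppose its rows have unit norm and its columns have squared norm at most $\gamma\le1$. Then*
$$\operatorname{tr}(HH^\top-I)^{2t}\le(2t)^{4t}m\gamma^t.$$

*Proof.* The matrix $HH^\top-I$ has zero diagonal. So the trace is a sum over closed walks
$$r_0,j_1,r_1,\dots,j_{2t},r_{2t}=r_0\qquad\text{with }r_{i-1}\ne r_i,$$
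each weighted by the product of the entries of $H$ along it.

Such a walk has length $4t$, which is less than the girth. Its edges therefore form a tree, and each edge is traversed an even number of times. Root the tree at $r_0$. Suppose it has $a$ column vertices and $b$ row vertices other than the root. Since $r_{i-1}\ne r_i$, every column vertex has a child, so $b\ge a$. The tree has $a+b\le2t$ edges, so $a\le t$.

Every entry satisfies $H_{rj}^2\le\gamma$. Hence the weight of the walk is at most $\gamma^{2t-a-b}\prod H_{rj}^2$, with the product taken over the edges of the tree.

Fix the pattern of coincidences among the vertices of the walk. We sum this product over all labelings of the tree, removing leaves one at a time. A column leaf gives a factor of at most $1$, a row leaf a factor of at most $\gamma$, and the root a factor of at most $m$. The pattern thus contributes at most
$$\gamma^{2t-a-b}\cdot m\gamma^b=m\gamma^{2t-a}\le m\gamma^t.$$
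There are at most $(2t)^{4t}$ patterns. ∎

*Proof of Theorem 4.* Suppose $n\ge8m$. Take $\tilde A$ from Lemma 4, let $H$ be its entrywise absolute value, and put $\Lambda^2=(2t)^{4t}m\gamma^t$. Lemma 5 applies to $H$. In particular, the operator norm of $H^\top H$ is at most $1+\Lambda^{1/t}$.

Let $\Pi$ be the orthogonal projection onto $\mathcal N(\tilde A)$, and let $M=(I-\tilde A^\top\tilde A)^t$. The matrix $M-\Pi$ vanishes on $\mathcal N(\tilde A)$. Its other eigenvalues are $(1-\mu)^t$, where $\mu$ ranges over the nonzero eigenvalues of $\tilde A\tilde A^\top$. The entries of $\tilde A\tilde A^\top-I$ are bounded in magnitude by those of $HH^\top-I$. Therefore
$$\|M-\Pi\|_F^2\le\operatorname{tr}(\tilde A\tilde A^\top-I)^{2t}\le\operatorname{tr}(HH^\top-I)^{2t}\le\Lambda^2.$$
Likewise, the entries of $M$ are bounded in magnitude by those of $(I+H^\top H)^t$. It follows that
$$\sum_{i,j}|\Pi_{ij}|\le\mathbf 1^\top(I+H^\top H)^t\mathbf 1+n\|M-\Pi\|_F\le n\Lambda',$$
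where $\Lambda'=(2+\Lambda^{1/t})^t+\Lambda$.

Next, $\sum_i(1-\Pi_{ii})=\operatorname{rank}\tilde A\le m$. So at most $2m\le n/4$ indices have $\Pi_{ii}<1/2$. At least $n/4$ indices therefore have both $u_i=1$ and $\Pi_{ii}\ge1/2$. One of them satisfies $\|\Pi e_i\|_1\le4\Lambda'$.

For this $i$, define $v_j=u_j\Pi_{ji}$ for $j\in J$, and $v_j=0$ otherwise. Then $Av=0$, $v_i\ge1/2$ and $\|v\|_1\le4\Lambda'$. Since $\Lambda'=O_t\big(1+\sqrt{m^{t+1}/n^t}\big)$, this proves Part 1.

For Part 2, if $n<8m$ then (12) holds with $c_t\le1/8$, because $k\le n$. Otherwise (2) and (11) give
$$\frac{\sqrt k}{C}\le C_t\Big(1+\sqrt{m^{t+1}/n^t}\Big).$$
The assumption on $k$ then yields $m^{t+1}/n^t\ge k/(2CC_t)^2$. ∎

In [1] it is also asked whether robust recovery forces the left degree to grow with $k$. For girth six and bounded noise amplification, the RWP does so. The test vector below is a depth-one version of the tree vector in [14].

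**Theorem 5.** *Let $A\in\{0,1\}^{m\times n}$ be left-regular of degree $d$, with girth at least six and $n\ge2m$. If $A$ has the RWP of order $k$ with $\beta=D/\sqrt d$, then*
$$d\ge\min\Big\{\frac{\sqrt k}{2},\ \frac{n}{16D^2m}\Big\}.$$

*Proof.* The numbers $\omega_i=\sum_{r\sim i}1/|N(r)|$ sum to at most $m$. Choose $i$ with $\omega_i\le m/n$, and let
$$h=e_i-\sum_{r\sim i}\frac1{|N(r)|}\sum_{j\in N(r)}e_j.$$
Then $h_i\ge1/2$ and $\|h\|_1\le2d$. Moreover,
$$Ah=-\sum_{r\sim i}\frac1{|N(r)|}\sum_{j\in N(r)}(Ae_j-e_r).$$
For fixed $r$, the vectors $Ae_j-e_r$ have disjoint supports of size $d-1$. The Cauchy–Schwarz inequality gives $\|Ah\|_2^2\le d(d-1)\omega_i\le d^2m/n$. Now (3) implies
$$\frac12\le\frac d{2\sqrt k}+D\sqrt{\frac{dm}n}.$$
One of the two terms on the right is at least $1/4$. ∎

## 5. Construction of Optimal Matrices of Girth Six

Let $q$ be a prime and let $d<q$. The array code matrix $H(q,d)$ used in [1] can be described as follows. Its columns are the polynomials $f$ of degree at most one over $\mathbb F_q$. Its rows are the pairs $(a,b)\in\{0,\dots,d-1\}\times\mathbb F_q$, and an entry equals one when $f(a)=b$. The matrix has size $dq\times q^2$ and left degree $d$. Two such polynomials agree at no more than one point, so the girth is at least six.

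**Theorem 6.** *Fix $C\ge1$. There are constants $K',c'>0$ such that the following holds whenever $K'\ln^4n\le k\le c'n$. Among real matrices with $n$ columns and girth at least six, the least number of rows that permits $\ell_2/\ell_1$ recovery of order $k$ with constant $C$ is*
$$\Theta\big(\sqrt{kn}\big).$$
*This order is attained, robustly and with basis pursuit as the decoder, by a left-regular binary matrix of degree $O(\sqrt k)$.*

*Proof.* The lower bound is Theorem 4 with $t=1$.

For the upper bound, choose a prime $q\in[\sqrt n,2\sqrt n]$ and put $d=\lceil\sqrt{k/c}\,\rceil$, with $c$ as in Theorem 2. The assumptions on $k$ ensure that $K\ln^2n\le d<q$. Keep any $n$ columns of $H(q,d)$ and split the rows at random. The result has $2dq=O(\sqrt{kn})$ rows and girth at least six. By Theorem 2 and Lemma 1, it has the required property with high probability. ∎

**Example 1.** Splitting improves the matrix itself, and not only its analysis. In $H(q,d)$, the columns $f(X)=b$, $b\in\mathbb F_q$, sum to the all-ones vector. So do the columns $f(X)=X+b$. Thus no decoder recovers all $q$-sparse vectors, whatever the value of $d$, and here $q=\sqrt n$.

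After splitting, the order is at least $cd^2$. For $d\approx n^{0.4}$, both matrices have $\Theta(n^{0.9})$ rows. The order is less than $n^{0.5}$ before splitting and $\Omega(n^{0.8})$ after it. Theorem 2 applies equally to the Euler square matrices considered in [1], provided their degree is at least $K\ln^2n$.

**Example 2.** DeVore's matrix [17] uses all $q$ evaluation points and all polynomials of degree at most $\lambda$. It has size $q^2\times q^{\lambda+1}$, left degree $q$, and column inner products at most $\lambda$. The dependency in Example 1 shows that it needs more than $k^2$ rows to recover all $k$-sparse vectors.

Suppose that $n\le k^s$ for a fixed integer $s$, and that $k$ is large. Take $\lambda=2s$, let $q$ be the least prime with $q^2\ge\lambda k\ln(en/k)/c$, and keep $n$ columns. By the second case of Theorem 2, the split matrix achieves robust $\ell_2/\ell_1$ recovery with
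$$m=O_s\big(k\ln(en/k)\big),\qquad d=O_s\big(\sqrt{k\ln(en/k)}\big).$$
The number of rows has the same order as for Gaussian matrices. When $k\le n/\operatorname{polylog}n$, the column weight is of the order of the square root of what the RIP requires at this size [8].

## 6. Low Girth vs. High Girth

The lower bound (12) grows with $t$. Generalized polygons [18] show that this growth is correctly described for $t\le3$.

Let the rows of $B$ be the points of the polygon, and let the columns be its lines. We use the quadrangles of order $(q,q^2)$, the hexagons of order $(q,q^3)$, and the octagons of order $(q,q^2)$. Here $q$ is a large prime power, and an odd power of two in the last case. Each matrix has left degree $q+1$. Table 1 gives the resulting bounds.

**Table 1.** Orders of recovery for generalized polygons, with constant factors omitted.

| Girth | $m$ | $n$ | Order from Theorem 1 | Order after splitting (Theorem 3) | Upper limit on the $\ell_2/\ell_1$ order (Theorem 4) |
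|---|---|---|---|---|---|
| 8 | $q^4$ | $q^5$ | $q$ | $q^3/\ln^2q$ | $m^2/n=q^3$ |
| 12 | $q^9$ | $q^{11}$ | $q^2$ | $q^5/\ln^3q$ | $m^3/n^2=q^5$ |
| 16 | $q^{10}$ | $q^{11}$ | $q^3$ | $q^7/\ln^4q$ | $m^4/n^3=q^7$ |

The last two columns agree up to logarithmic factors. Thus the exponent $g/2-1$ in Theorem 3 cannot be increased for $g=8,12,16$. For $g=6$ the same conclusion follows from Theorem 6.

These results refine the conclusion of [1] that girth six is optimal. In the range of Theorem 6, no matrix of higher girth improves on a split array code by more than a constant factor. However, girth four can do much better. For $k=\sqrt n$, Example 2 uses $O(\sqrt n\ln n)$ measurements, whereas every matrix without four-cycles needs $\Omega(n^{3/4})$.

## 7. Discussion

We have shown that random splitting reduces the $k\sqrt n$ measurements of [1] to $O(\sqrt{kn})$, while strengthening the error bound and staying within the class of left-regular binary matrices without four-cycles. We have also shown that no choice of real entries or decoder gives a further reduction in order for $\ell_2/\ell_1$ recovery.

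These results have three limitations.

- The lower bound (12) concerns the $\ell_2/\ell_1$ guarantee. It makes no claim about exact recovery or $\ell_1/\ell_1$ recovery alone.
- The construction uses one random bit per nonzero entry, whereas the matrices in [1] are deterministic. Finding an explicit splitting of the array code with order $d^{2-o(1)}$ is left open.
- The constants are large and we require $d\ge K\ln^2n$. The results are therefore asymptotic, and do not supersede Theorem 1 at small sizes.

It also remains open whether (12) is sharp for $t\ge2$ over the whole range of $k$. This appears to depend on the existence of dense unbalanced bipartite graphs of high girth.
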